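# Nearly Optimal Memory for Streaming k-Means with Few Clusters in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory needed to find, in one pass over a stream of $d$-dimensional grid points, $k$ centers whose sum of squared distances is within a factor $1+\epsilon$ of optimal. We give a randomized algorithm that retains $\tilde O(kd/\epsilon+k^2d^{1/6}/\epsilon^2)$ bits. Its final step takes exponential time. For $k\ge3$, small $\epsilon$, and $d$ at least a constant times $\log(1/\epsilon)$, we prove that $\tilde\Omega(kd/\epsilon+kd^{1/6}/\epsilon^2)$ bits are necessary. In that range, the memory for every fixed $k\ge3$ is therefore $\tilde\Theta(d/\epsilon+d^{1/6}/\epsilon^2)$. Coreset algorithms use $\tilde O(d/\epsilon^2)$.

## 1 Introduction

An algorithm that reads a data stream must decide what to forget before it has seen the rest of the data. For clustering, the usual choice is to remember a weighted set of points, all to the same precision. We show that it pays to remember a few points exactly and many more points roughly.

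**The Clustering Problem** Given points in $\mathbb R^d$, we seek $k$ centers minimizing the sum of squared distances (SSQ) from each point to its nearest center. O'Callaghan et al. [19, Theorem 1], following [11], turn a $c$-approximation algorithm into a streaming $5c$-approximation that retains $O(ik)$ points after $i$ chunks. We ask for the least memory with which the factor can be $1+\epsilon$.

**Overview of Results** Section 2 fixes the model. Section 3 gives a $(1+\epsilon)$-approximation that retains

$$\tilde O\Big(\frac{kd}{\epsilon}+\frac{k}{\epsilon^2}\big(k+\min\{kd^{1/6},\sqrt k\,d^{1/4}\}\big)\Big)\tag{1}$$

bits. Section 4 proves the lower bound $\tilde\Omega(kd/\epsilon+kd^{1/6}/\epsilon^2)$ for $k\ge3$, small $\epsilon$, and $d\ge C\log(1/\epsilon)$. The bounds match up to logarithmic factors when $k$ is fixed, and also whenever the first term of (1) dominates. In general a gap of at most $\tilde O(k)$ remains.

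Two facts explain the algorithm. A point needs high precision only if it is nearly tied between two centers, and a good solution has few such ties. Moreover, if ties between distant centers are common, then an extra center would be valuable. The optimal centers must then be well separated, which makes them cheaper to describe. Balancing these effects gives the exponent $1/6$.

**Related Work** The best previous bounds known to us come from coresets. Cohen-Addad et al. [10] and Wang et al. [23] use $\tilde O(dk/\epsilon^4)$ words. Merge-and-reduce [13] with the coresets of [9] uses $\tilde O(dk^{3/2}/\epsilon^2)$. The underlying coreset sizes are optimal [14]. Any summary that estimates the cost of *every* solution needs $\Omega(kd\min\{\epsilon^{-2},d/\log d\})$ bits [24].

Bound (1) improves on both algorithms for $k\le d$, up to logarithmic factors. For fixed $k$ the saving is a factor $\min\{1/\epsilon,d^{5/6}\}$. Unlike [10, 23], we lose powers of $\log n$ and return only centers. Our final search is exponential, but polynomial time is not expected for general $k$ and $d$ [2]. Other relaxations of coresets appear in [6, 21].

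We borrow several techniques:

- online facility location [18, 5] and sampling from rings [7];
- estimation of centroids from samples [15];
- the mixed differences of multi-index Monte Carlo [12];
- bounding estimation error by excess cost [4].

Points near cluster boundaries are studied in [16, 22], and the gap between $k-1$ and $k$ centers in [20, 1]. Our lower bound uses the Fourier spectrum of a function of $\langle u,w\rangle$ on the hypercube, an idea from [17].

## 2 Preliminaries

A stream is a sequence $X$ of at most $n$ points of $\{1,\dots,U\}^d$, fixed in advance and in arbitrary order. Memory is the number of bits retained between arrivals. We do not restrict the computation made after the stream ends.

**Definition 1 (The k-Means Problem)** *For $C\subset\mathbb R^d$, let $SSQ(X,C)=\sum_{x\in X}\min_{c\in C}|x-c|^2$. Let $\mathrm{OPT}_k$ be its minimum over sets of at most $k$ centers. A $(1+\epsilon)$-approximation is such a set with SSQ at most $(1+\epsilon)\mathrm{OPT}_k$.*

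Write $\mathrm{OPT}=\mathrm{OPT}_k$ and $\Gamma=\mathrm{OPT}_{k-1}-\mathrm{OPT}_k$. Let $L$ be a large constant times $\log(nkdU/\epsilon)$, and let $\Lambda=L^{10}$. Tildes hide powers of $L$, while $\lesssim$ hides only absolute constants.

We take $d$ and $1/\epsilon$ to be powers of two, with $\epsilon$ small. For $k=1$ we can maintain the mean, and a stream with at most $k$ distinct points can be stored. So assume $k\ge2$ and $\mathrm{OPT}\ge1/2$. We use two known tools.

*Sketches.* The Johnson–Lindenstrauss lemma with limited independence [8] gives a random scaled sign matrix $\Pi$ with $O(bL)$ rows and a seed of $\tilde O(1)$ bits. For fixed $y,v$, the vector $\tilde y_b=\Pi^{T}\Pi y$ satisfies

$$|\langle\tilde y_b-y,v\rangle|\le|y||v|/\sqrt b\tag{2}$$

except with probability $e^{-L}$. We store it in $\tilde O(b)$ bits, as the seed and $\Pi y$. By convention, $\tilde y_d=y$ and $\tilde y_{1/2}=0$.

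*Rough cost estimates.* An $\eta$-coreset preserves the SSQ of every set of at most $k$ centers within $1\pm\eta$. One of $\tilde O(k^{3/2}/\eta^2)$ points can be maintained on a stream [9, 13]. Projecting to $O(L/\epsilon)$ dimensions preserves all pairwise distances, and hence the SSQ of every partition, within $1\pm O(\sqrt\epsilon)$.

Thus $\tilde O(k^{3/2}/\epsilon^2)$ bits suffice to estimate $\mathrm{OPT}_k$ and $\mathrm{OPT}_{k-1}$ within $1\pm\sqrt\epsilon$, with probability $0.99$. From these estimates we get positive numbers $f,\hat\Gamma,A$ with

$$\mathrm{OPT}\le kf\le2\,\mathrm{OPT},\qquad\Gamma\le\hat\Gamma\lesssim\Gamma+\sqrt\epsilon\,\mathrm{OPT},\qquad A=\min\{1,k\hat\Gamma/f\}.$$

## 3 Clustering Streaming Data

The streaming algorithm collects samples. A subroutine, DECODE, turns them into centers.

### 3.1 Streaming Algorithm

We first divide the stream into groups.

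**Claim 1** *Using $\tilde O(kd)$ bits we can maintain $O(L)$ partitions of the stream, placing each point on arrival. With probability $0.99$, a partition selected at the end has $K=O(kL^2)$ groups, and every point of a group $g$ of size $n_g$ is within distance $\sqrt{\mathrm{OPT}/(kn_g)}$ of a stored anchor $a_g$.*

**Proof:** For each power of two $\varphi\in[1/(4k),ndU^2]$, run Meyerson's rule [18]. A point at squared distance $\delta$ from the nearest anchor becomes an anchor with probability $\min\{1,\delta/\varphi\}$, in which case we reset $\delta$ to $0$.

Bucket the points by their anchor and by $\bar\delta$, which is $\delta$ rounded up to a power of two. Cut each bucket into consecutive groups of $\varphi/\bar\delta$ points, leaving buckets with $\delta=0$ uncut. Then $n_g\delta\le\varphi$.

Split each optimal cluster, of average cost $v$, into $O(\log n)$ rings at the costs $v,2v,4v,\dots$. Once a ring contains an anchor, each later point in it has $\delta\lesssim v+{}$its optimal cost. So the expected number of anchors is $O(k\log n+\mathrm{OPT}/\varphi)$, and the expectation of $\sum\delta/\varphi$ is no larger.

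There are $O(L)$ buckets per anchor and at most $2\sum\delta/\varphi$ further groups. By Markov's inequality, the run with $\varphi\in(\mathrm{OPT}/2k,\mathrm{OPT}/k]$ has $O(kL^2)$ groups with probability $0.99$. Abandon every run that exceeds this bound, and select the smallest surviving $\varphi$. □

Put $r_g=\sqrt{f/n_g}$. For $x\in g$, write $y_x=x-a_g$ and $r_x=r_g$. Then $|y_x|\le r_x$ and $\sum_xr_x^2=Kf$. For a large constant $C_0$, let

$$G=C_0\big(\epsilon d+k+\min\{kd^{1/6},\sqrt k\,d^{1/4}\}\big),$$

rounded up to a power of two. All samples below are independent and uniform in their group, and are maintained by reservoir sampling.

**Algorithm SKETCHSTREAM**

1. Maintain the rough cost estimates and the partitions of Claim 1.
2. For each group, keep $a_g$, $n_g$, $\sum_{x\in g}|y_x|^2$, and $1/\epsilon$ samples stored exactly. These samples form the *dictionary*.
3. For each group and each $b=1,2,4,\dots,d$, keep $N_b=\lceil\Lambda^3G/(b\epsilon^2)\rceil$ further samples. For each, store only the sketches $\tilde y_b$ and $\tilde y_{b/2}$ of its offset $y$, with fresh seeds.
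4. At the end, run DECODE on the selected partition.

**Theorem 1** *For all $k,d\ge1$ and $0<\epsilon<1/2$, SKETCHSTREAM, run with $\epsilon$ reduced by a fixed power of $L$, outputs a $(1+\epsilon)$-approximation with probability at least $0.9$. Its memory is bounded by (1).*

The memory bound is immediate, since Step 3 takes $\tilde O(G/\epsilon^2)$ bits per group. We prove correctness next, conditioning on the success of Step 1.

### 3.2 DECODE Algorithm

#### 3.2.1 Previous Work on Rounding

We use the Gram–Schmidt walk of Bansal et al. [3]. Given vectors $v_s$ of norm at most $1$ and numbers $p_s\in[0,1]$, it produces random $p_s'\in\{0,1\}$ such that, for every unit vector $u$ and every $t\ge0$,

$$\Pr\Big[\big|\big\langle u,\textstyle\sum_s(p_s'-p_s)v_s\big\rangle\big|>t\Big]\le2e^{-\Omega(t^2)}.$$

#### 3.2.2 Our New Algorithm

Let $\gamma_0$ be the largest power of two not exceeding $1/k$. The *scales* are the powers of two $\gamma$ from $\gamma_0$ down to $\gamma_*=\min\{\gamma_0,\epsilon\}$. Set

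$$\gamma'=\max\{\gamma,\sqrt\epsilon\},\qquad\xi_\gamma=\min\{1,(k^2\gamma'/A)^{1/3}\},\qquad H_\gamma=\xi_\gamma/\gamma .$$

Up to logarithms, $H_\gamma$ will be the description length per center at scale $\gamma$. Note that $\xi_{\gamma_0}=1$, that $H_\gamma$ grows as $\gamma$ shrinks, and that $k\le H_\gamma\le1/\gamma$. We chose $G$ so that

$$H_\gamma\min\{A,\ \gamma\sqrt k\,(Ad)^{1/4}\}\le G.\tag{3}$$

Three bounds on the left side verify this.

- It is always at most $\sqrt k\,d^{1/4}$.
- If $\gamma\ge\sqrt\epsilon$, then $\min\{u,v\}\le u^{1/3}v^{2/3}$ bounds it by $kd^{1/6}$.
- If $\gamma<\sqrt\epsilon$, then $\xi_\gamma\le(k^2\sqrt\epsilon/A)^{1/5}$ bounds it by $(\epsilon d)^{1/10}(kd^{1/6})^{9/10}\le\epsilon d+kd^{1/6}$.

**Candidates and Chains** A *candidate* consists of:

- integers $n_{gj}\ge0$, for $1\le j\le k$, with $\sum_jn_{gj}=n_g$ and $n_j:=\sum_gn_{gj}>0$;
- a labeling $\lambda$ of the dictionary by $\{1,\dots,k\}$;
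- an advice table of $O(L)$-bit rationals $p_{gj}$.

Put $\rho_j=\sqrt{f/n_j}$. With $s$ ranging over the dictionary, the candidate's centers are

$$c_j=c_j(\lambda)=\sum_g\frac{n_{gj}}{n_j}a_g+\sum_{g:\ \epsilon n_g\le n_j}\ \sum_{s\in g:\ \lambda(s)=j}\frac{\epsilon n_g}{n_j}\,y_s .$$

Its *chain* is a random sequence of approximations $c_j^\gamma$, built from coarse to fine. At each scale we predict the labels and then encode the correction. The prediction $\lambda_{\gamma_0}$ labels no point. For $\gamma<\gamma_0$, the prediction $\lambda_\gamma$ gives $s\in g$ the first label $j$ minimizing

$$p_{gj}-2\langle y_s,c_j^{2\gamma}-a_g\rangle+12L\gamma'\rho_jr_g.\tag{4}$$

Write $c_j-c_j(\lambda_\gamma)=\sum_s\alpha_sy_s/r_s$. A nonzero $\alpha_s$ equals $\pm\epsilon n_gr_g/n_j$, and occurs only if exactly one of the two labelings maps $s$ to $j$. Let $\tau_j^\gamma=\sum_s|\alpha_s|$.

Round each $|\alpha_s|$ to an adjacent multiple of $\gamma\rho_j/\Lambda^2$, using the Gram–Schmidt walk on the vectors $(\operatorname{sign}(\alpha_s)y_s/r_s,\,1)/\sqrt2$. Call the rounded signed coefficients $\alpha_s'$, and set

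$$c_j^\gamma=c_j(\lambda_\gamma)+\sum_s\alpha'_sy_s/r_s,\qquad\delta_j^\gamma=c_j^\gamma-c_j.$$

The chain is *short* if $\sum_j\tau_j^\gamma/\rho_j\le\Lambda k\xi_\gamma$ at every scale. DECODE can test this. The chain is *accurate* if, for all $j$, $\gamma$ and $x\in X$,

$$|\langle y_x,\delta_j^\gamma\rangle|\le\gamma\rho_jr_x/(3\Lambda)\qquad\text{and}\qquad\sum_s|\alpha'_s|\le\tau_j^\gamma+\gamma\rho_j .$$

**Claim 2** *The chain of any candidate is accurate with probability at least $0.9$. If it is accurate and short, then $|\delta_j^\gamma|^2\le k\gamma\rho_j^2$. In that case, given the dictionary and the output of Step 1, $\tilde O(kH_\gamma)$ bits describe the tables $n_{gj}$, $p_{gj}$, $|a_g-c_j|^2$ and the chain down to scale $\gamma$.*

**Proof:** Accuracy follows from the tail bound of the walk and a union bound.

The vector $\delta_j^\gamma$ is a combination of the $y_s/r_s$ with total absolute coefficient at most $2\tau_j^\gamma+\gamma\rho_j\le3\Lambda k\rho_j$. Taking its inner product with $\delta_j^\gamma$ gives the norm bound.

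The tables hold $3Kk$ rationals of $O(L)$ bits, and $k\le H_\gamma$. At scale $\gamma$, the rounded coefficients are integer multiples of their step sizes, and these integers have total absolute value at most $\Lambda^2(\Lambda kH_\gamma+k)$. Coarser scales need no more. The predictions are determined by the tables and the coarser scales. □

**Finding a Good Candidate** For a candidate, define

$$Q_j(x)=|x-c_j|^2+\epsilon\rho_j^2,\qquad P=\sum_x\min_jQ_j(x),\qquad E=P-\mathrm{OPT}.$$

The SSQ of its centers is at most $P$, so $E\ge0$.

**Claim 3** *With probability $0.98$ over the dictionary, some candidate has $E=\tilde O(\epsilon)\mathrm{OPT}$, and all its accurate chains are short.*

**Proof:** Let $X_j$ be the optimal clusters and $c_j^*$ their centroids, and put $D_j(x)=|x-c_j^*|^2$. Take the true counts $n_{gj}=|g\cap X_j|$, the true labels, and $p_{gj}=|a_g-c_j^*|^2$.

The groups with $\epsilon n_g>n_j$ have $r_g<\sqrt\epsilon\rho_j$, so omitting their offsets biases $c_j$ by at most $\sqrt\epsilon\rho_j$. The sampled terms are independent, have norm at most $\sqrt\epsilon\rho_j$, and have total second moment at most $\epsilon\rho_j^2$. By Bernstein's inequality for vectors, $|c_j-c_j^*|\le L\sqrt\epsilon\rho_j$ for all $j$ with probability $0.99$. Hence

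$$E\le\sum_jn_j\big(|c_j-c_j^*|^2+\epsilon\rho_j^2\big)\le2L^2\epsilon kf.$$

Next we count near ties. Fix $i\ne j$ and $m>0$, and let $\Delta=|c_i^*-c_j^*|$. We claim

$$\#\{x\in X_i:D_j(x)-D_i(x)\le m\}\le16n_im/\Delta^2.\tag{5}$$

This is trivial unless $m\le\Delta^2/16$. In that case move $c_i^*$ by $t(c_i^*-c_j^*)$, where $t=4m/\Delta^2$. The cost of $X_i$ rises by $16n_im^2/\Delta^2$. The cost of each counted point rises by at least $t(\Delta^2-m)\ge2m$, so reassigning it to $c_j^*$ saves at least $m$. Optimality gives (5).

We also have $n_i\Delta^2\ge\Gamma$, because assigning all of $X_i$ to $c_j^*$ leaves $k-1$ centers and adds $n_i\Delta^2$ to the cost.

In an accurate chain, the first two terms of (4) equal $D_j(s)-|y_s|^2$ up to an error of $6L\gamma'\rho_jr_s$. So if $s\in X_i$ is wrongly labeled $j$, then

$$\rho_j\le3\rho_i\qquad\text{and}\qquad D_j(s)-D_i(s)\le18L\gamma'\rho_ir_s .$$

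Let $M_\gamma$ be the set of points of $X$ satisfying the second inequality for some $j\neq i$, where $X_i$ is the point's cluster. Let $M_{\gamma_0}=X$. These sets do not depend on the dictionary.

Only points $s\in M_\gamma$ contribute to $\sum_j\tau_j^\gamma/\rho_j$, and each contributes at most $4\epsilon n_gr_s\rho_i/f$. The expected sum of these bounds is $4S_\gamma$, where

$$S_\gamma=\sum_i\sum_{x\in M_\gamma\cap X_i}r_x\rho_i/f\le K+k.$$

If $\Gamma<\sqrt\epsilon\,\mathrm{OPT}$, then $A\lesssim k^2\sqrt\epsilon$. So $\xi_\gamma\gtrsim1$, and this bound will suffice.

Otherwise $f/\Gamma\lesssim k/A$. Let $\nu$ count the points of $M_\gamma\cap X_i$ with $r_x\in[r,2r)$, and put $z=\nu r\rho_i/f$. For $\gamma<\gamma_0$, sum (5) over $j$ and use $\Delta^2\ge\Gamma/n_i$ to get

$$z\lesssim L\,\frac{k^2\gamma'}{A}\Big(\frac r{\rho_i}\Big)^2.$$

We also have $z=(\nu r^2/f)(\rho_i/r)$. Multiplying the inequality by the square of this identity gives $z\lesssim L(k^2\gamma'/A)^{1/3}(1+\nu r^2/f)$. Now sum over $i$ and the $O(L)$ dyadic values of $r$.

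In all cases $S_\gamma\lesssim L^3k\xi_\gamma$. Markov's inequality and a union bound over the scales finish the proof. □

**Estimating the Cost** For $x\in g$, write $y=y_x$, $r=r_x$ and $a=a_g$. Let $t_{\gamma,b}=\max\{\gamma,\sqrt{k\gamma/b}\}$ for $b<d$, and let $t_{\gamma,d}=\gamma$. Define

$$\Phi_{\gamma,b}(x)=|y|^2+\min_j\Big\{|a-c_j|^2+\epsilon\rho_j^2-2\langle\tilde y_b,c_j^\gamma-a\rangle+8t_{\gamma,b}\rho_jr\Big\}.$$

For $1\le b\le d$, put $h_{\gamma_0,b}=\Phi_{\gamma_0,b}-\Phi_{\gamma_0,b/2}$. For $\gamma<\gamma_0$, let $b_\gamma=\min\{d,G/\gamma\}$ and

$$h_{\gamma,b}=\begin{cases}\Phi_{\gamma,b}-\Phi_{2\gamma,b},&b=b_\gamma,\\(\Phi_{\gamma,b}-\Phi_{2\gamma,b})-(\Phi_{\gamma,b/2}-\Phi_{2\gamma,b/2}),&b_\gamma<b\le d.\end{cases}$$

These differences telescope:

$$\Phi_{\gamma_*,d}=\Phi_{\gamma_0,1/2}+\sum_{\gamma,b}h_{\gamma,b}.\tag{6}$$

The sum of $\Phi_{\gamma_0,1/2}$ over $X$ is known exactly from Step 2. The term $|y|^2$ cancels in $h_{\gamma,b}$, so we can evaluate $h_{\gamma,b}$ on the samples of level $b$.

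Truncate each sampled value to $[-\kappa_g,\kappa_g]$, where

$$\kappa_g=\frac{N_b}{n_g}\cdot\frac{\epsilon f}{H_\gamma}\ \ge\ \frac{\Lambda^3Gr_g^2}{\epsilon bH_\gamma}.$$

Weight it by $n_g/N_b$, and add the results as in (6). Call the total $\hat P$. Set $\hat P=\infty$ if the chain is not short.

**Algorithm DECODE**

1. For each candidate, compute a median of the distribution of $\hat P$ over its random chain.
2. Output the centers of a candidate with the smallest median.

**Bounding the Error** Fix a candidate. Let $i=i(x)$ minimize $Q_i(x)$, and put

$$w_x=Q_i(x)+r_x^2+\rho_i^2,\qquad W=\sum_xw_x.$$

Since $\sum_x|x-c_{i(x)}|^2\ge\mathrm{OPT}$, we have $\epsilon\sum_x\rho_{i(x)}^2\le E$. Therefore

$$\epsilon W\le2E+\tilde O(\epsilon)\mathrm{OPT}.\tag{7}$$

Let $\psi_x(u)=\min\{|u|,u^2/\kappa_g\}$. Put $\Psi_{\gamma,b}=\sum_x\mathbb E\,\psi_x(h_{\gamma,b}(x))$, with the expectation taken over fresh sketches. This quantity controls both the bias and the variance of the truncated estimate.

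**Claim 4** *For every candidate, every accurate short chain, and all $\gamma,b$,*
$$\Psi_{\gamma,b}\lesssim L^3(E+\epsilon W)/\Lambda .$$

**Proof:** We may assume (2) for all the vectors $c_j-a$, $c_j-c_{j'}$ and $\delta_j^\gamma$. It fails with probability $O(k^2Le^{-L})$ and all values are polynomially bounded, so failures contribute negligibly.

Call a value $u$ *cheap* at $x$ if

$$u^2\lesssim\Lambda^2\frac{G}{bH_\gamma}\,r^2w_x.$$

Cheap values contribute $O(\epsilon W/\Lambda)$ in total. We will use $1/H_\gamma\ge\gamma$ and $\psi_x(u+v)\lesssim\psi_x(u)+\psi_x(v)$.

Write $t=t_{\gamma,b}$. By Claim 2, the $j$th expression in $\Phi_{\gamma,b}$, including $|y|^2$, equals $Q_j-2\langle\tilde y_b-y,c_j-a\rangle$ plus a number in $[4t\rho_jr,12t\rho_jr]$. A minimizing index $j$, which we call a *winner*, therefore satisfies

$$Q_j-Q_i+4t\rho_jr\le12t\rho_ir+2r|c_j-c_i|/\sqrt b.\tag{8}$$

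The last term is absent when $b=d$.

*The first scale.* Let $\gamma=\gamma_0$. By (8), winners have $|c_j-a|^2\lesssim w_x$. They also have $\rho_j^2\lesssim w_x$, because $t\gtrsim1/\sqrt b$ when $b<d$. Passing from $b/2$ to $b$ changes a winner's expression by $O(r(|c_j-a|+\rho_j)/\sqrt b)$. Thus $h_{\gamma_0,b}^2\lesssim r^2w_x/b$, which is cheap since $H_{\gamma_0}\le G$.

*Later scales.* If $b_\gamma=d$, then (8) gives $|h_{\gamma,d}|\lesssim\gamma\rho_ir$, which is cheap since $\gamma d\le G$. Otherwise every sketch involved has level at least $G/\gamma$, so $t$ is $\gamma$ or $2\gamma$.

Consider $i$ together with the at most four winners occurring in $h_{\gamma,b}$. Let $\rho$ be their largest $\rho_j$, and let $\Delta$ be the diameter of their centers. Put

$$T=\gamma\rho r,\quad T_i=\gamma\rho_ir,\quad J=r\Delta/\sqrt b,\quad m=T+J,\quad Z=\min\{T,J\}.$$

By (8), all these indices have $Q_j-Q_i\lesssim m$, and $T\lesssim T_i+J$.

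Changing the scale changes $\Phi$ by $O(T)$. At either scale, changing the sketch changes $\Phi$ by

$$-2\langle\tilde y_b-\tilde y_{b/2},c_i-a\rangle+O\big(J+T\sqrt{k/(\gamma b)}\big),$$

and the first term cancels in the mixed difference. For $b=b_\gamma$ we simply use $T\lesssim Z+T_i$. In both cases

$$|h_{\gamma,b}|\lesssim Z+T_i\sqrt{G/(\gamma b)}.$$

The second term is cheap, so it remains to treat $Z$. Fix a large constant $C_1$, and take $C_0$ much larger.

*Close centers: $\Delta^2\le C_1(\Lambda km+\epsilon\rho^2)$.* We first show $\rho\lesssim\rho_i+\Lambda r$. This is clear if $T\lesssim T_i$. Otherwise $T\lesssim J$, so $m\lesssim J$ and

$$\epsilon\rho^2\le T^2/(\gamma r^2)\lesssim\Delta^2/(\gamma b)\le\Delta^2/C_0.$$

Hence $\Delta^2\lesssim\Lambda kJ$. This gives $T\lesssim J\lesssim\Lambda kr^2/b\le\Lambda\gamma r^2$, as required.

Now $Z^2\le J^2\min\{1,T/J\}$ and $m\min\{1,T/J\}\le2T$. Therefore

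$$Z^2\lesssim(r^2/b)(\Lambda kT+\gamma\rho^2)\lesssim\Lambda^2k\gamma r^2w_x/b,$$

which is cheap.

*Distant centers: $\Delta^2>C_1(\Lambda km+\epsilon\rho^2)$.* Divide into $O(L^3)$ classes by the dyadic values of $r,\rho,\Delta$, and fix one class. Whatever the sketches, its points lie in the fixed set $M$ of points $x$ with $r_x\asymp r$ for which some $j,j'$ satisfy

$$\rho_j\asymp\rho,\qquad|c_j-c_{j'}|\gtrsim\Delta,\qquad Q_j(x),\,Q_{j'}(x)\le Q_i(x)+O(m).$$

We bound $|M|$ in three ways. The first is $|M|\lesssim W/r^2$.

For the second, add the midpoints of all pairs of centers. This gives at most $k^2$ centers, with SSQ at most $P-\Omega(|M|\Delta^2)$. On the other hand, adding any one center to an optimal $(k-1)$-solution saves at most $\Gamma$, and such savings are subadditive. So any $k^2$ centers have SSQ at least $\mathrm{OPT}-k^2\Gamma$. Hence

$$|M|\Delta^2\lesssim E+\min\{\mathrm{OPT},k^2\Gamma\}\lesssim E+AW .$$

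For the third, let $V$ be the span of the differences of centers, which has dimension less than $k$. Move every center $c_l$ with $\rho_l\asymp\rho$ by an independent Gaussian in $V$, with standard deviation $\sigma=\Lambda m/\Delta$ per coordinate. Denote the new values by $Q'_l$. Since $\sum_x\min_lQ'_l(x)\ge\mathrm{OPT}$,

$$\mathbb E\sum_x\Big(Q'_{i(x)}(x)-\min_lQ'_l(x)\Big)\le E+k\sigma^2\,\#\{x:\rho_{i(x)}\asymp\rho\}\lesssim E+\frac{k\sigma^2W}{\rho^2}.$$

For $x\in M$ we have

$$2\langle x-c_j,c_{j'}-c_j\rangle\ge|c_j-c_{j'}|^2-O(m+\epsilon\rho^2),$$

so the projection of $x-c_j$ on $V$ has length $\Omega(\Delta)$. Let $l=j$ if $j\ne i$, and $l=j'$ otherwise. The linear part of $Q'_i-Q'_l$ is a centered Gaussian with standard deviation $\Omega(\Lambda m)$. The remaining terms have expected absolute value $O(m+k\sigma^2)=O(m+\Lambda m/C_1)$. So $x$ contributes $\Omega(\Lambda m)$ to the expectation, and all other summands are nonnegative.

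Since $\Delta^2\gtrsim\Lambda m$, the three bounds combine to

$$|M|\lesssim\frac E{\Lambda m}+\nu,\qquad\nu=W\min\Big\{\frac{\Lambda km}{\Delta^2\rho^2},\ \frac A{\Delta^2},\ \frac1{r^2}\Big\}.$$

The class therefore contributes $O(E/\Lambda+\nu Z^2/\kappa_g)$. Use $mZ^2\le2TJ^2$ with the first entry of the minimum, $Z^2\le J^2$ with the second, and $Z^2\le TJ$ with the geometric mean of the last two. This gives

$$\frac{\nu Z^2}{r^2}\lesssim\frac Wb\min\Big\{\Lambda k\gamma\frac r\rho,\ A,\ \gamma\sqrt{Ab}\,\frac\rho r\Big\}\le\frac{\Lambda W}b\min\{A,\gamma\sqrt k(Ad)^{1/4}\}\le\frac{\Lambda WG}{bH_\gamma}.$$

The middle step takes the geometric mean of the first and third entries, and the last step is (3). Thus $\nu Z^2/\kappa_g\lesssim\epsilon W/\Lambda^2$. Summing over the classes proves the claim. □

**Proof of Theorem 1:** Condition on the dictionary. By Claim 2, accurate short chains give at most $\exp(\tilde O(kH_\gamma))$ different functions $h_{\gamma,b}$. This family does not depend on the samples of Step 3.

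For one such function, truncation causes a bias of at most $\Psi_{\gamma,b}$. The weighted sample terms are independent and bounded by $B=\epsilon f/H_\gamma$, with total second moment at most $B\Psi_{\gamma,b}$. By Bernstein's inequality and a union bound, with probability $0.99$ every one of these sums is estimated with error at most

$$2\Psi_{\gamma,b}+B\cdot\tilde O(kH_\gamma)=2\Psi_{\gamma,b}+\tilde O(\epsilon)\mathrm{OPT}.$$

At the last scale,

$$0\le\Phi_{\gamma_*,d}-Q_i\le12\epsilon\rho_ir\le6\epsilon(\rho_i^2/\Lambda+\Lambda r^2).$$

There are $O(L^2)$ pairs $(\gamma,b)$. So (6), (7) and Claim 4 give, simultaneously for all candidates and all their accurate short chains,

$$|\hat P-P|\le E/2+\tilde O(\epsilon)\mathrm{OPT}.$$

Chains are accurate with probability at least $0.9$. Hence every candidate has median at least $\mathrm{OPT}+E/2-\tilde O(\epsilon)\mathrm{OPT}$. The candidate of Claim 3 has median at most $(1+\tilde O(\epsilon))\mathrm{OPT}$. The selected candidate therefore has $E=\tilde O(\epsilon)\mathrm{OPT}$.

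The failure probabilities total at most $0.05$. Reducing $\epsilon$ by a fixed power of $L$ completes the proof. □

## 4 Lower Bounds

**Theorem 2** *There are constants $C,\epsilon_0>0$ with the following property. Let $k\ge3$, $\epsilon\le\epsilon_0$ and $d\ge C\log(1/\epsilon)$. Suppose a one-pass algorithm finds a $(1+\epsilon)$-approximation with probability at least $2/3$ whenever $n,U\le(kd/\epsilon)^C$. Then the number of bits it retains is*

$$\Omega\Big(\frac{kd/\epsilon+kd^{1/6}/\epsilon^2}{\log^C(1/\epsilon)}\Big).$$

The first term dominates exactly when $d\ge\epsilon^{-6/5}$, and we treat the two ranges separately. Notation in this section is independent of Section 3.

In both proofs, Alice supplies the first part of the stream and passes the memory contents to Bob, who supplies the rest. The instance consists of $R$ gadgets placed a large polynomial distance apart. In a near-optimal solution, no center then serves two gadgets.

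A *pin* is a point of Bob's whose weight is a large polynomial in $kd/\epsilon$. In a near-optimal solution every pin has its own center extremely close to it. Bob moves that center onto the pin, changing the cost by less than $\epsilon$. Adding at most two isolated pins, we arrange that exactly $R$ *free* centers remain. The *gain* of a free center is the amount its points save compared with using only the pins.

Weights are realized by repeating points. Coordinates are rounded to a polynomially fine grid, which changes the relevant costs by less than $\epsilon$.

### 4.1 High Dimension

**Proof of Theorem 2 for $d\ge\epsilon^{-6/5}$:** Let $R=\lfloor k/2\rfloor$, $d'=\lfloor d/2\rfloor$ and $M=\lfloor c/\epsilon\rfloor$, where $c$ is a small constant.

In each gadget Alice inserts $x_i=e_i+z_i$ for $i\le M$. The $e_i$ are orthonormal, and the $z_i\in\{\pm\delta/\sqrt{d'}\}^{d'}$ occupy separate coordinates. For a small constant $\delta$, at least half of the sign choices give the matrix $(z_i)$ operator norm at most $1$, by the standard bound for random sign matrices. Alice chooses uniformly among these.

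Bob inserts a pin at the origin, and the point $e_I$ with weight $2$, for a uniformly random $I$.

A free center gains at most $|\sum x|^2$ divided by its cluster's weight, the sum being weighted. Suppose it serves $p$ of Alice's points other than $x_I$.

- Unless it serves both $e_I$ and $x_I$, it gains at most $2$.
- If it serves both and $p\ge1$, it gains at most $(10+2p)/(3+p)\le3$.
- If it serves exactly these two and is located at $v$, it gains $3+\delta^2/3-3|v-e_I-z_I/3|^2$.

We have $\mathrm{OPT}\le2MR$. So if $c$ is small enough, in a successful run $99\%$ of the free centers gain at least $3+\delta^2/3-\delta^2/300$. Each of these is the center nearest to its $e_I$, and its coordinates reveal $99\%$ of the signs of $z_I$.

Bob thus recovers a uniformly random input sign with probability at least $\frac23(0.99)^2>0.65$. Alice's input has entropy at least $R(Md'-1)$. By Fano's inequality, the memory is $\Omega(RMd')=\Omega(kd/\epsilon)$. □

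### 4.2 Moderate Dimension

Here Bob offers a free center $2^q$ equally good positions, with $q\approx d^{1/6}$. Alice's points break the tie.

**Parameters** Let $R=\lfloor k/3\rfloor$, $q=\lfloor(d/4)^{1/6}\rfloor$ and $D=q^6$. For even $t$, put

$$h=t+1,\qquad N=2^t,\qquad\theta=\frac1{100h(q^3+q^2)},\qquad\mu=t^{-10},\qquad\omega=\frac\mu{qN}.$$

Choose the largest even $t$ with $\sqrt N\le c\theta\mu/\epsilon$, for a small constant $c$. Since $C\log(1/\epsilon)\le d\le\epsilon^{-6/5}$, both $q$ and $t$ are large. Moreover $t\le2\log_2(1/\epsilon)$ and $DN\ge\epsilon^{-2}/\log^{O(1)}(1/\epsilon)$.

For even $z$, let $F(z)=\cos(\pi z/4)-\sin(\pi z/4)\in\{\pm1\}$. Expanding $\prod_l(1+\mathrm iu_l)/\sqrt2$ shows that every Fourier coefficient of $F(\sum_lu_l)$ on $\{\pm1\}^t$ is $\pm2^{-t/2}$. The $N$ functions $w\mapsto F(\langle u,w\rangle)$ therefore form an orthonormal basis.

Every odd $m$ with $|m|<4h$ has a unique form $m=z+h\zeta+2hs$, with $z$ even, $|z|\le t$ and $\zeta,s\in\{\pm1\}$. Put $\chi(m)=s\zeta F(z)$. Let $\mathcal B$ be the set of multiples of $1/2$ in $[-4h,4h]$ that are not odd integers.

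The function $|v-1|+|v+1|-|v-\frac12|-|v+\frac12|$ equals $1$ near $0$ and vanishes for $|v|\ge1$. Add its translates to the odd integers $m$, with coefficients $\chi(m)$. The result is $\sum_{b\in\mathcal B}\beta_b|v-b|$ with integers $|\beta_b|\le2$. It has bounded support, and it has value $\chi(m)$ and slope $0$ at each such $m$. Consequently

$$\sum_{b>m}\beta_b=0,\qquad\sum_{b>m}\beta_b\,b=\chi(m)/2.\tag{9}$$

**The Gadget** Take orthonormal vectors $e_0,e_1,v_1,\dots,v_q,f_1,\dots,f_D$ and a further block of $t+1$ coordinates. Bob picks uniform $\ell\in\{1,\dots,D\}$ and $w\in\{\pm1\}^t$. In every gadget he inserts:

- the pins $p_0=q^{-3/2}e_0$ and $p_1=e_1+f_\ell+(w,1)$;
- the origin, with weight $q^3$;
- for each $a\le q$, the *switch pair* $p_0/2\pm(10/q)v_a$, each point with weight $q$.

For $s\in\{\pm1\}^q$, the centroid of the origin and the switch points with signs $s$ is

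$$c^s=\frac{\sqrt q\,e_0/2+10\sum_as_av_a}{q^3+q^2}.$$

Put $\alpha=(|p_1|^2-|c^s|^2)/2$, which does not depend on $\ell$, $w$ or $s$.

For each gadget, each $a\le q$ and each $u\in\{\pm1\}^t$, Alice draws an independent uniform $\zeta^{a,u}\in\{\pm1\}^D$. For all $o\in\{\pm1\}$ and $b\in\mathcal B$, she inserts

$$x=\alpha e_1+h\theta\sum_l\zeta^{a,u}_lf_l-\frac o{500}v_a+\theta(u,-b).$$

Its weight is $(2+\beta_b)\omega$ if $o=1$, and $2\omega$ if $o=-1$. Her points have norm $O(t)$ and total weight $O(\mu t)$ per gadget. Thus $\mathrm{OPT}=O(R)$.

Direct calculation gives

$$|x-p_1|^2-|x-c^s|^2=2\theta(b-m),\qquad m=\langle u,w\rangle+h\zeta^{a,u}_\ell+2h\,o\,s_a,\tag{10}$$

and $|x-p_0|^2-|x-c^s|^2\ge q^{-3}/2$.

The *canonical clustering* for $s$ gives the free center the origin, the switch points with signs $s$, and Alice's points with $b>m$. The free center is their centroid, and every other point uses its nearest pin. Let $V(s)$ be the resulting cost.

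**Claim 5** *Given a near-optimal solution with a center on every pin, Bob can find sign vectors $s$, one per gadget, for which $\sum V(s)$ is at most the solution's cost.*

**Proof:** Consider a free center that serves no origin. It gains $O(\mu t^3)$ on Alice's points. On the switch points, use $2\langle x-p_0,v\rangle-|v|^2\le\langle x-p_0,v/|v|\rangle^2$. This bounds its gain by the largest eigenvalue of $\sum q(x-p_0)(x-p_0)^T$, which is $200/q$.

A center at an origin that no free center serves gains at least $1$. So Bob can pass, at no loss, to one free center per gadget, serving that gadget's origin.

Switch points are equidistant from $0$ and $p_0$. So if the free center is the centroid of its cluster, the switch points affect its gain only through $|T|^2/Y$. Here $T$ is the cluster's weighted sum and $Y\ge q^3$ is its weight.

Suppose the cluster has neither or both points of pair $a$. Add or remove one of them. The square of the $v_a$-coordinate of $T$ rises by at least $99$, and that of the $e_0$-coordinate falls by at most $1$. The weight $Y$ changes by $q$, while $|T|^2\le110q$. The gain therefore increases. Repeating this leaves one point from each pair, which defines $s$. Bob needs no knowledge of Alice's points to do this.

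Finally, keep Bob's assignment fixed and assign Alice's points optimally. The centroid is within $O(\mu t^2/q^3)$ of $c^s$. This changes their squared distances by $O(\mu t^3/q^3)<\theta$. Since $|b-m|\ge1/2$ in (10), the optimal assignment is the canonical one. □

**Claim 6** *Let $Z_a=\sum_u\zeta^{a,u}_\ell F(\langle u,w\rangle)$ and $Z(s)=\sum_as_aZ_a$. There is a number $V_0$, independent of $s$, with*
$$|V(s)-V_0+\theta\omega Z(s)|\le\theta\omega|Z(s)|/100.$$

**Proof:** Split each of Alice's weights into the constant part $2\omega$ and the part $\beta_b\omega$. The second part is present only for $o=1$.

First place the free center at $c^s$. Bob's cost does not depend on $s$. By (10), Alice's point $x$ costs $|x-p_1|^2-2\theta\max\{b-m,0\}$. The constant part gives a total independent of $s$, because changing $s_a$ only exchanges the two values of $o$. By (9), the $s$-dependent contribution of the other part is $-\theta\omega Z(s)$.

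Moving the center to the centroid saves $|S|^2/Y$, where $S$ is the weighted sum of $x-c^s$ over Alice's points in the cluster. By (9) and the symmetry in $o$, the weight $Y$ does not depend on $s$.

Changing $s_a$ reflects the constant part of $S$ in the coordinate $v_a$. By (9), the other part of $S$ is zero except in the last coordinate, where it equals $-\theta\omega Z(s)/2$. Both parts have last coordinate $O(\mu t^2\theta)$. So the $s$-dependent portion of $|S|^2/Y$ is at most $\theta\omega|Z(s)|/100$. □

**Proof of Theorem 2 for $d\le\epsilon^{-6/5}$:** All sums below also run over the gadgets. Compare Bob's signs with the choice $s_a=\operatorname{sign}Z_a$. By Claims 5 and 6, a successful run yields

$$\sum s_aZ_a\ge0.98\sum|Z_a|-O\big(\epsilon R/(\theta\omega)\big).$$

Every run satisfies $\sum s_aZ_a\ge-\sum|Z_a|$. Khintchine's inequality gives $\mathbb E|Z_a|\ge\sqrt{N/2}$, and our choice of $t$ gives $\epsilon/(\theta\omega)\le cq\sqrt N$. Therefore

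$$\mathbb E\sum s_aZ_a\ge Rq\sqrt N/10.$$

Fix the algorithm's coins so that this still holds, and suppose it retains $B$ bits. Each memory state then determines Bob's signs $s_a(\ell,w)$.

For a fixed state, $\sum_\ell\mathbb E_w\sum s_aZ_a$ is a linear form in Alice's signs. The coefficient of $\zeta_\ell^{a,u}$ is $\mathbb E_w[s_a(\ell,w)F(\langle u,w\rangle)]$. By Parseval's identity, the squared coefficients sum to $RqD$.

The expected maximum of $2^B$ such forms is at most $\sqrt{2BRqD}$. Hence $\sqrt{2BRqD}\ge DRq\sqrt N/10$, and

$$B\ge\frac{RqDN}{200}=\Omega\Big(\frac{kd^{1/6}}{\epsilon^2\log^{O(1)}(1/\epsilon)}\Big).\qquad\square$$

The exact dependence on $k$ in the second term remains open, as does the case $k=2$.
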